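\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Schelling Games on Planar Graphs of Bounded Degree:\\ Equilibrium Existence Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a Schelling game, agents of $k$ types occupy the nodes of a graph. Strategic agents jump to empty nodes in order to increase the fraction of their neighbors who share their type, while stubborn agents never move. Deciding whether an equilibrium exists is known to be NP-complete, but the known reductions use non-planar graphs of unbounded degree. We prove that the problem is NP-complete on connected planar graphs of maximum degree four, with two types and no stubborn agents. For games with no stubborn agents and a single empty node, we prove NP-completeness for each fixed $k\ge2$ on planar bipartite graphs of maximum degree $k^2+k-1$, as well as W[1]-hardness with respect to $k$ on trees; the latter answers a question of Elkind et al. Finally, if stubborn agents are allowed and $k$ is part of the input, the problem is NP-complete on trees of maximum degree three, and this degree bound is optimal.
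\end{abstract}

\section{Introduction}\label{sec:intro}
A family in a residential district has only a few immediate neighbors: the households on either side, across the street, and behind the garden. The composition of such small neighborhoods can nevertheless shape an entire city. \citet{S69,S71} demonstrated this by placing agents of two kinds on a line or a checkerboard and letting dissatisfied agents relocate; mild preferences for similar neighbors were enough to produce segregation.

\citet{CLM18} and \citet{EGISV19} studied this process as a game played on a graph, called the {\em topology}. In the model of \citet{EGISV19}, an agent is either {\em stubborn}, and stays at a prescribed node, or {\em strategic}, and jumps to an empty node whenever this raises the fraction of her neighbors who are of her type. Equilibria always exist on topologies of maximum degree two, but not in general. The main complexity result of \citet[Theorem~4.1]{EGISV19} is that deciding their existence is NP-complete for every number of types $k\ge2$. Its proof needs stubborn agents, and the authors conjectured that the problem is hard without them. This was confirmed by \citet{KBFN21}, whose theorem is the strongest hardness result for this problem that we are aware of.

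Both proofs encode the {\sc Clique} problem, and produce non-planar topologies in which the degrees grow with the instance. Thus, they leave open the possibility that the problem is easy when neighborhoods are small or can be laid out on a map. To the best of our knowledge, its complexity has not been determined for planar topologies or for topologies of bounded degree, with or without stubborn agents.

\subsection{Our contribution}
We show that the problem remains hard when both restrictions are imposed at once. Our main result (Theorem~\ref{thm:main}) is that deciding whether an equilibrium exists is NP-complete for games with {\em two types}, {\em no stubborn agents}, and a {\em connected planar topology of maximum degree four}.

The difficulty is that on such a topology utilities take only seven values, and without stubborn agents nothing ties a gadget to a particular type or prevents an empty node from appearing in the middle of it. We use the parities of the type sizes to control the empty nodes. This restricts where agents of different types can meet, apart from a bounded number of exceptional nodes, and we then give a reduction that tolerates these exceptions.

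After recalling the model in Section~\ref{sec:model}, we prove the main result in Section~\ref{sec:main}. In Section~\ref{sec:single}, we consider games with no stubborn agents and a single empty node. For each fixed $k\ge2$, we prove NP-completeness on connected planar bipartite topologies of maximum degree $k^2+k-1$ (Theorem~\ref{thm:single}). The same technique applies to trees, for which \citet{EGISV19} gave a $\mathit{poly}(n^k)$ algorithm for $n$ agents and asked whether the problem is fixed-parameter tractable with respect to $k$. We show that it is W[1]-hard, and that the Exponential Time Hypothesis (ETH) rules out running time $n^{o(k)}$ (Theorem~\ref{thm:trees}). In Section~\ref{sec:three}, we allow stubborn agents and an unbounded number of types, and obtain NP-completeness on trees of maximum degree three (Theorem~\ref{thm:three}). We do not settle the case of maximum degree three when $k$ is fixed or when all agents are strategic.

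\subsection{Other related work}
\citet{AEGISV21} give a joint treatment of jump games and of games in which agents swap locations. The role of the topology in swap games is examined by \citet{BBLM20}, and the convergence of improving moves by \citet{E19}. Hardness results for jump games with other utility functions appear in the work of \citet{FLMS23}, \citet{NSV23} and \citet{DESV26}.

\citet{DEG22} study welfare guarantees rather than equilibria. They prove that welfare maximization is NP-hard on cubic graphs, and W[1]-hard with respect to $k$ on trees. Our result for trees follows their idea of representing bins by types and items by connected subgraphs; the additional task is to exclude all equilibria, including those of low welfare. We borrow ideas from two other sources. Replacing stubborn agents by a suitable choice of topology and type sizes is the approach of \citet{KBFN21}, although our gadgets are different. The arguments about leaves in Lemma~\ref{lem:pinned} extend those in the non-existence proof of \citet{EGISV19}, and the traps of Section~\ref{sec:three} play the role of the unstable component in their reduction.

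\section{The Model}\label{sec:model}
A {\em $k$-typed Schelling game} has $n$ agents, divided into $k\ge2$ types, and a topology $G$, which is a simple undirected graph with more than $n$ nodes. Two agents are {\em friends} if they have the same type, and {\em enemies} otherwise. An {\em assignment} places the agents on distinct nodes, with every stubborn agent on her prescribed node. A strategic agent who is adjacent to $f$ friends and $e$ enemies has utility $\frac{f}{f+e}$ if $f>0$, and utility $0$ otherwise. An assignment is an {\em equilibrium} if no strategic agent can strictly increase her utility by moving to an empty node. This can be checked in polynomial time, so all our problems belong to NP and we only need to prove hardness.

Given an assignment, the type of an occupied node is the type of its occupant; when $k=2$, we refer to the types as the {\em colors} red and blue. An empty node $w$ {\em offers} to type $T$ the fraction of its occupied neighbors that have type $T$, or $0$ if it has no occupied neighbor. By moving to $w$, an agent of type $T$ obtains exactly this amount if she is not currently adjacent to $w$, and at most this amount otherwise. Hence, in equilibrium, the utility of a strategic agent is at least the offer to her type of every empty node that is not adjacent to her.

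A {\em leaf} is a node of degree one. Two of our reductions are from {\sc Vertex Cover}: given a graph $K$ with $p$ vertices and $m$ edges and an integer $s$ with $1\le s<p$, decide whether some set of at most $s$ (equivalently, exactly $s$) vertices meets every edge. This problem is NP-hard even if $K$ is cubic, planar and $2$-connected \citep{M01}, and we always assume that $K$ has these properties.

\section{Planar Topologies of Maximum Degree Four}\label{sec:main}
This section is devoted to our main result.

\begin{theorem}\label{thm:main}
Deciding whether a $2$-typed Schelling game has an equilibrium is {\em NP}-complete, even if there are no stubborn agents, the topology is a connected planar graph of maximum degree $4$, and exactly eight nodes are empty.
\end{theorem}

The proof uses two lemmas. The first one describes the equilibria on a general class of topologies. A {\em frame} is a connected graph $H$ in which every node has degree $2$ or $3$, eight nodes of degree $2$ are designated as {\em anchors}, and, for every node $v$, each component of $H-v$ has more than eight nodes. We turn a frame $H$ into a topology $G(H)$ as follows:
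\begin{itemize}
\item We attach one new leaf to every node of $H$.
\item For every anchor, we add a new clique of size four, and join one node of this clique, called its {\em gate}, to the anchor.
\end{itemize}
The graph $G(H)$ is connected, has maximum degree $4$, and is planar whenever $H$ is.

\begin{lemma}\label{lem:parity}
Let $H$ be a frame. Consider a $2$-typed game on $G(H)$ with no stubborn agents, eight empty nodes, and an odd number of agents of each color. For every equilibrium there is a set $D\subseteq V(H)$ with $|D|\le32$ such that every node $v\in V(H)\setminus D$
\begin{itemize}
\item is occupied and has the same color as its leaf, and
\item has at most $\deg_H(v)-2$ neighbors of the opposite color in $V(H)\setminus D$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D$ consist of the nodes of $H$ that are empty or adjacent in $G(H)$ to an empty node. Each empty node contributes at most four nodes to $D$, so $|D|\le32$. If $v\in V(H)\setminus D$, then $v$ and its leaf are occupied, and neither of them is adjacent to an empty node.

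Call an empty node {\em active} if it has an occupied neighbor. Suppose first that all occupied neighbors of some active node have the same color, say red. This node offers $1$ to the red agents, so a red agent who is not adjacent to an empty node has no blue neighbor. Therefore, among the nodes of $V(H)\setminus D$ and their leaves, no two adjacent nodes have different colors, and the lemma follows.

From now on, assume that every active node has neighbors of both colors. Its offers to the two colors are then positive and add up to $1$. We establish four properties.

\begin{description}
\item[(1) Distant active nodes exist.]
For $v\in V(H)$, let $Z_v$ consist of $v$, its leaf and, if $v$ is an anchor, its clique. We claim that there is an active node $w_v\notin Z_v$. As $|Z_v|\le6$, some component of $G(H)-Z_v$ contains an empty node. This component contains a component of $H-v$, so it has more than eight nodes, and one of them is occupied. Being connected, it contains an active node $w_v$. Note that $w_v$ is not adjacent to any node of $Z_v\setminus\{v\}$.

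\item[(2) A node of $H$ and its leaf are both empty or have the same color.]
If the leaf of $v$ is occupied, its occupant can obtain positive utility at $w_v$, so $v$ must be occupied by her friend. If the leaf is empty, then so is $v$, since otherwise the leaf would be an active node with a single neighbor.

\item[(3) None of the eight cliques contains both colors.]
Suppose that the clique of an anchor $v$ contains $j$ agents, of whom $i$ are red, with $0<i<j$. A red agent at the gate has utility at most $\frac ij$, and a red agent elsewhere in the clique has utility $\frac{i-1}{j-1}<\frac ij$. Likewise, a blue agent in the clique has utility at most $\frac{j-i}{j}$, with strict inequality if she is not at the gate. Pick one agent of each color from the clique. At most one of them is at the gate, so their utilities add up to less than $1$. Neither is adjacent to $w_v$, whose offers add up to $1$. Thus, one of them gains by moving to $w_v$, a contradiction.

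\item[(4) Each color is offered $3/4$ by some empty node.]
By (2), the nodes of $H$ and their leaves hold an even number of red agents. Hence, some clique holds an odd number of red agents. By (3), its other nodes are empty, and there is at least one such node. Each of them has a red neighbor, and therefore also a blue neighbor, which is possible only for the gate. Consequently, the gate is empty, the other three nodes of the clique are red, and the anchor is blue. This gate offers $3/4$ to the red agents. As the number of blue agents is odd too, the same argument applies to them.
\end{description}

Now let $v\in V(H)\setminus D$. By (2), it has the same color as its leaf. It has $\deg_H(v)+1$ occupied neighbors, and by (4) its occupant has utility at least $3/4$. Thus, she is adjacent to no enemy if $\deg_H(v)=2$, and to at most one enemy if $\deg_H(v)=3$.
\end{proof}

By Lemma~\ref{lem:parity}, an edge of $H-D$ cannot join different colors if one of its endpoints has degree $2$ in $H$. We have no control over the location of $D$, so we need graphs that consist of such edges and stay almost connected when a few nodes are deleted.

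For $q\ge2$, the {\em block} $B_q$ is defined as follows. Take a $q\times q$ array of cycles of length four, and name the nodes of each cycle north, east, south and west, in this order. Join the east node of each cycle to the west node of the next cycle in its row, and the south node to the north node of the next cycle in its column, whenever these cycles exist. Finally, subdivide every edge once. The resulting graph is planar and $2$-connected, and it has $10q^2-2q$ nodes, all of degree $2$ or $3$. The $4q$ named nodes that were not joined to another cycle are called {\em ports}; they have degree $2$ and lie on the outer face.

\begin{lemma}\label{lem:block}
If $d<q$ nodes are deleted from $B_q$, then some component of the remaining graph contains all but at most $10d^2$ nodes of $B_q$.
\end{lemma}

\begin{proof}
Partition $B_q$ into $q^2$ cells of size at most $10$: a cell consists of a subdivided cycle and the nodes that subdivide the edges leaving it to the east and to the south. Every row of cells and every column of cells induces a connected graph. At most $d$ rows and at most $d$ columns contain a deleted node. Since $d<q$, there is at least one intact row and at least one intact column, so the union of all intact rows and columns is connected. This union misses at most $d^2$ cells.
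\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\langle K,s\rangle$ be an instance of {\sc Vertex Cover}, and set $\mu=10\cdot32^2+1$ and $M=\mu m$. A {\em light} block is a copy of $B_M$, and a {\em heavy} block is a copy of $B_{(p+2)M}$. Their respective numbers of nodes, $\ell$ and $h$, satisfy
\begin{equation}\label{eq:sizes}
\ell\ge 8M \qquad\text{and}\qquad h\ge(p+2)\ell.
\end{equation}
We build a graph $H$ from the following parts, using no port more than once.
\begin{itemize}
\item There is a light block for every vertex of $K$, and one further light block, called the {\em spare} block.
\item For every edge $\{u,v\}$ of $K$ there are $\mu$ {\em connectors}. A connector consists of two adjacent nodes $y$ and $y'$, and comes with its own heavy block. Node $y$ is joined to a port of the block of $u$ and to a port of the block of $v$; node $y'$ is joined to a port of the heavy block.
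\item One edge joins a port of the spare block to a port of some heavy block.
\item The anchors are one port of the spare block and seven ports of some heavy block.
\end{itemize}
If each block is regarded as a single point, this graph is obtained from $K$ by replacing every edge with $\mu$ parallel paths and attaching pendant paths, so it has a plane drawing. Each block has at least $4M$ ports on its outer face, and we choose the ports in the cyclic order prescribed by this drawing. Thus, $H$ is planar. It is also connected, and all its degrees are $2$ or $3$. After any one node is deleted, what remains of each block is connected, and every remaining connector node can still reach a block. Hence, $H$ is a frame.

The topology of our game is $G(H)$. All agents are strategic, and the numbers of red and blue agents are
$$
r=2(Mh+s\ell+2M)+3 \qquad\text{and}\qquad b=2(p+1-s)\ell+21.
$$
Both numbers are odd. Since $H$ has $Mh+(p+1)\ell+2M$ nodes, the topology has $2|V(H)|+32=r+b+8$ nodes. The construction takes polynomial time.

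Suppose that $K$ has a vertex cover $C$ of size $s$. We place red agents on all heavy blocks, all connectors and the light blocks of the vertices in $C$, and blue agents on the other light blocks. Every leaf receives the color of its neighbor. The gates are left empty, and the other three nodes of each clique receive the color opposite to that of its anchor. As one anchor is blue and seven are red, we have used exactly $r$ red and $b$ blue agents.

An edge whose endpoints have different colors either joins the spare block to a heavy block, or joins a connector node $y$ to a blue light block. Since $C$ is a vertex cover and no port is used twice, these edges form a matching. Moreover, each of their endpoints has four occupied neighbors. Thus, every agent has utility at least $3/4$. No gate offers more than $3/4$ to either color, so this assignment is an equilibrium.

Conversely, consider any equilibrium, and let $D$ be the set given by Lemma~\ref{lem:parity}. Delete the nodes of $D$ from each block, and fix a component as in Lemma~\ref{lem:block}. Every edge of a block has an endpoint of degree $2$ in $H$, so all nodes of this component, as well as their leaves, have the same color. We call it the color of the block. A node of $H$ is {\em bad} if it is a connector node in $D$, or if it belongs to a block but not to the component that we fixed. As $|D|\le32$, there are at most $10\cdot32^2=\mu-1$ bad nodes, and they include all nodes of $D$.

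Let $\alpha$ and $\beta$ be the numbers of red heavy blocks and red light blocks, respectively. Accounting for the bad nodes, the connectors, their leaves and the cliques, we get
$$
|r-2(\alpha h+\beta\ell)|\le 2(\mu-1)+4M+32.
$$
Substituting the value of $r$ gives
$$
|(\alpha-M)h+(\beta-s)\ell|\le \mu+4M+17<\ell.
$$
Since $|\beta-s|\le p+1$, by \eqref{eq:sizes} the left-hand side would be at least $\ell$ if $\alpha\ne M$. Therefore $\alpha=M$, and consequently $\beta=s$. That is, all heavy blocks and exactly $s$ light blocks are red.

Let $C$ be the set of vertices of $K$ whose blocks are red, so that $|C|\le s$, and consider an edge $\{u,v\}$ of $K$. Each of its $\mu$ connectors forms a set of five nodes together with the three ports it is joined to. These sets are disjoint, so one of them contains no bad node. In this set, the port of the heavy block is red. Node $y'$ has degree $2$ in $H$, so by Lemma~\ref{lem:parity} both $y'$ and $y$ are red. By the same lemma, at most one of the two ports adjacent to $y$ is blue. Hence $u\in C$ or $v\in C$, which shows that $C$ is a vertex cover.
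\end{proof}

\section{Games with a Single Empty Node}\label{sec:single}
With more than two types, the parity argument above breaks down: if a type is not adjacent to any empty node, its agents never want to move, however they are placed. In this section, we use topologies on which a single empty node is forced to be adjacent to all types.

We say that a connected graph is {\em $k$-pinned at a node $z$} if $z$ is adjacent to exactly $k-1$ leaves and to at least one other node, while every other node that is not a leaf is adjacent to at least $k$ leaves. Nodes of the latter kind are called {\em hubs}. A {\em star} consists of a hub and its leaves.

\begin{lemma}\label{lem:pinned}
Consider a $k$-typed game with no stubborn agents and one empty node, whose topology $G$ is $k$-pinned at $z$. Every equilibrium satisfies one of the following conditions.
\begin{itemize}
\item[(a)] The empty node is a leaf. If its neighbor $v$ has type $T$, then in each component of $G-v$ either all nodes or no nodes have type $T$.
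\item[(b)] The empty node is $z$. Its leaves have $k-1$ distinct types, all its other neighbors have the remaining type, and every star is occupied by a single type.
\end{itemize}
\end{lemma}

\begin{proof}
If the empty node is a leaf, it offers $1$ to the type $T$ of its neighbor $v$. Hence, no agent of type $T$ other than the one at $v$ is adjacent to an enemy, which gives (a).

Otherwise, the empty node $w$ is either $z$ or a hub. In both cases it has a neighbor that is not a leaf; for a hub, take the next node on a path to $z$. An agent at a leaf of $w$ has utility $0$, so no other neighbor of $w$ can have her type. It follows that $w$ has at most $k-1$ leaves. Thus $w=z$, and its neighbors are as described in (b). In particular, $z$ makes a positive offer to every type, so every leaf of a star has the type of its hub.
\end{proof}

\subsection{A fixed number of types}
Our first application covers every value of $k$. For $k=2$, it shows that one empty node suffices for hardness if the degree bound in Theorem~\ref{thm:main} is raised to five.

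\begin{theorem}\label{thm:single}
For each fixed $k\ge2$, deciding whether a $k$-typed Schelling game has an equilibrium is {\em NP}-complete, even if there are no stubborn agents, exactly one node is empty, and the topology is a connected planar bipartite graph of maximum degree $k^2+k-1$.
\end{theorem}

\begin{proof}
Let $\langle K,s\rangle$ be an instance of {\sc Vertex Cover}, and set
$$
W=p+m+1,\qquad L=k(m+1)(W+k^2),\qquad t=3sL+mW+(m+s).
$$
We first construct an auxiliary graph $H$. Subdivide every edge $e$ of $K$ by a node $y_e$. Subdivide each of the $2m=3p$ resulting edges by $L$ further nodes, which form a {\em wire}. Finally, attach to each $y_e$ a pendant path with $W$ new nodes, which form a {\em tail}. Call a set $A\subseteq V(H)$ {\em closed} if every node of $A$ of degree at most $2$ has all its neighbors in $A$, and every node of $A$ of degree $3$ has at least two neighbors in $A$.

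We claim that $H$ has a closed set of size $t$ if and only if $K$ has a vertex cover of size $s$. Given such a cover, take its vertices, the $3s$ wires adjacent to them, all nodes $y_e$ and all tails; this set is closed and has size $t$. Conversely, a closed set $A$ contains each wire and each tail either entirely or not at all. If it consists of $\alpha$ wires, $\beta$ tails and $\gamma$ other nodes, then $|A|=\alpha L+\beta W+\gamma$, where $\gamma<W$ and $\beta W+\gamma<L$. Hence, $|A|=t$ implies $\beta=m$ and $\gamma=m+s$. So $A$ contains all tails, therefore all nodes $y_e$, and therefore exactly $s$ vertices of $K$. Each $y_e$ has a second neighbor in $A$, so $A$ contains a wire leading from $y_e$ to an endpoint of $e$, and this endpoint belongs to $A$ as well. The claim follows.

The game is defined as follows.
\begin{itemize}
\item To obtain the topology $G$, we attach $k$ new leaves to every node of $H$, and add $k^2-1$ {\em extra} stars with $k$ leaves each. We then add a node $z$, and join it to $k-1$ new leaves, to the hubs of the extra stars, and to the last node $x$ of one tail.
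\item Let $t_1=t+k^2-1$, and split $|V(H)|-t=(p-s)(3L+1)$ as evenly as possible into integers $t_2,\dots,t_k$. Type $T_1$ has $(k+1)t_1$ agents, and type $T_i$ has $(k+1)t_i+1$ agents for $i\ge2$. All agents are strategic.
\end{itemize}
The graph $G$ is planar, bipartite and $k$-pinned at $z$. It has $t_1+\dots+t_k$ stars, each with $k+1$ nodes, so exactly one node is empty. The hubs have degree at most $k+3$, and $z$ has degree $\Delta=k^2+k-1\ge k+3$. Since $(k-1)(k+2)<\Delta\le(k-1)(k+3)$, we have
\begin{equation}\label{eq:threshold}
\frac{k+1}{k+2}<\frac{k^2}{\Delta}\le\frac{k+2}{k+3}.
\end{equation}

Suppose that $H$ has a closed set $A$ of size $t$; as shown above, $x\in A$. Fill the stars of the nodes in $A$ and the extra stars with agents of type $T_1$. For each $i\ge2$, fill $t_i$ of the other stars and one leaf of $z$ with agents of type $T_i$. The empty node $z$ offers $k^2/\Delta$ to $T_1$ and $1/\Delta$ to every other type. The agents at the leaves of $z$ would obtain $0$ by moving, and those at all other leaves have utility $1$. An agent at a hub has utility at least $\frac{k+2}{k+3}$ if her type is $T_1$, because $A$ is closed, and at least $\frac{k}{k+3}\ge\frac1\Delta$ otherwise. By \eqref{eq:threshold}, this is an equilibrium.

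Conversely, consider an equilibrium. We first exclude case (a) of Lemma~\ref{lem:pinned}. The graph $G$ consists of a subdivision of $K$, which is $2$-connected, with a tree rooted at each of its nodes. Each of these trees has fewer than $(k+1)(W+k^2+1)$ nodes, including its root. This is less than the size of any type, since $t_i\ge L/k>W+k^2+1$ for all $i$. In case (a), all nodes outside the tree that contains $v$ lie in one component of $G-v$. Hence, either $T$ or every other type is confined to this tree, which is impossible.

Thus, case (b) holds. The size of a type that appears on a leaf of $z$ is congruent to $1$ modulo $k+1$, so the hubs adjacent to $z$ have type $T_1$. Consequently, the set $A$ of nodes of $H$ of type $T_1$ has size $t$. By \eqref{eq:threshold}, the agent at a node $v\in A\setminus\{x\}$ has utility greater than $\frac{k+1}{k+2}$. She is therefore adjacent to no enemy if $\deg_H(v)\le2$, and to at most one if $\deg_H(v)=3$. The agent at $x$ can obtain $\frac{k^2-1}{\Delta-1}=\frac{k+1}{k+2}$ by moving to $z$, whereas her utility would be only $\frac{k}{k+1}$ if her neighbor in $H$ were an enemy. Hence, $A$ is closed.
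\end{proof}

\subsection{Trees}
On trees, the problem can be solved in time $\mathit{poly}(n^k)$ \citep[Theorem~4.3]{EGISV19}. To obtain a lower bound, we use {\sc Bin Packing}: given $m$ items with positive integer sizes $a_1,\dots,a_m$, decide whether they fit into $k$ bins of capacity $B$. With all numbers written in unary, this problem is NP-hard \citep{GJ79} and W[1]-hard with respect to $k$ \citep{JKMS13}. Moreover, under ETH, {\sc Bin Packing} cannot be solved in time $2^{o(m)}B^{o(k)}$ \citep{BDW26}.

\begin{theorem}\label{thm:trees}
When $k$ is part of the input, deciding whether a $k$-typed Schelling game with $n$ agents has an equilibrium is {\em NP}-complete and {\em W[1]}-hard with respect to $k$, and under {\em ETH} it cannot be done in time $n^{o(k)}$. This holds even if there are no stubborn agents, exactly one node is empty, and the topology is a tree of height three.
\end{theorem}

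\begin{proof}
Consider an instance of {\sc Bin Packing}. We may assume that $2\le k\le m$, that $B\ge2$, that no item is larger than $B$, and that the total size is at most $kB$. We add items of size $1$ until the total size is exactly $kB$, and construct the following game.
\begin{itemize}
\item The root $c$ of the topology $G$ is adjacent to $k$ leaves and to a node $z$, which has $k-1$ leaves.
\item For every item $j$ there is an {\em item star} with $2k^2a_j$ nodes, whose hub is adjacent to $c$.
\item There are $k$ {\em small stars} with $2k$ nodes each. The hub of the first one is adjacent to $c$ and to the hubs of the others.
\item Type $T_1$ has $2k^2B+3k+1$ agents, and each of the other $k-1$ types has $2k^2B+2k+1$ agents. All agents are strategic.
\end{itemize}
This tree has height three and is $k$-pinned at $z$. There are $n=2k^3B+2k^2+2k$ agents and $n+1$ nodes.

Given a packing, let type $T_i$ fill one small star and the stars of the items in the $i$-th bin. In addition, let $T_1$ fill the star of $c$, and let every other type take one leaf of $z$. The $k$ neighbors of the empty node $z$ have distinct types, so their occupants would obtain $0$ by moving, and all other agents would obtain $1/k$. Each of the latter has utility at least $1/2$, because at least half of the neighbors of any hub other than $c$ are its leaves. Thus, we have an equilibrium.

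Conversely, consider an equilibrium, and suppose that case (a) of Lemma~\ref{lem:pinned} holds. If $v\ne c$, then either $T$ or every other type is confined to the component of $G-c$ that contains $v$. This is impossible, as this component has at most $2k^2B$ nodes. If $v=c$, then $T$ occupies $c$, at most $k-1$ leaves of $c$, possibly $z$ and its $k-1$ leaves, and some components of $G-c$ whose sizes are multiples of $2k^2$. The remainder of $|T|$ modulo $2k^2$ is then at most $2k$. However, this remainder is $2k+1$ or $3k+1$, since $3k+1<2k^2$.

Hence, case (b) holds. Modulo $2k$, the size of the type of $c$ is $k+1$ and the size of every other type is $1$, so $c$ has type $T_1$. It follows that each type fills item stars and small stars with $2k^2B+2k$ nodes in total. This number is not divisible by $2k^2$, so each type fills at least one small star, and therefore exactly one. The items whose stars it fills have total size $B$, and we obtain a packing.

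The reduction preserves $k$ and is polynomial for unary inputs, which proves NP-hardness and W[1]-hardness. For the last claim, suppose that there is an $n^{o(k)}$ algorithm. If $B\ge k$, then $n=B^{O(1)}$, so we can solve {\sc Bin Packing} in time $B^{o(k)}$. If $B<k$, we instead use dynamic programming over the sub-multisets of the $m$ original items, filling one bin at a time. There are at most $B$ distinct sizes, and hence at most $(1+\lambda)^B$ sub-multisets, where $\lambda=m/B$. If $\lambda<\log k$, this number is $B^{O(k\log\log k/\log k)}$. Otherwise, $\lambda\ge\max\{\log k,m/k\}$ tends to infinity with $m$, and the number is $2^{m\log_2(1+\lambda)/\lambda}=2^{o(m)}$. In all cases the running time is $2^{o(m)}B^{o(k)}$, which contradicts ETH.
\end{proof}

\section{Topologies of Maximum Degree Three}\label{sec:three}
Every game on a topology of maximum degree two has an equilibrium, for any number of types and with or without stubborn agents \citep[Theorem~3.1]{EGISV19}. We now show that, at this level of generality, hardness begins at degree three. Recall that a {\em caterpillar} is a tree obtained by attaching leaves to a path.

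\begin{theorem}\label{thm:three}
When stubborn agents are allowed and $k$ is part of the input, deciding whether a $k$-typed Schelling game has an equilibrium is {\em NP}-complete, even if the topology is a caterpillar of maximum degree $3$.
\end{theorem}

\begin{proof}
We reduce from satisfiability for formulas in which each clause has at most three literals, and each variable occurs twice positively and once negatively, in three different clauses. This problem is NP-hard by the reduction of \citet{T84}: replace the occurrences of each variable in a {\sc 3-Sat} formula by distinct variables, link these by a cycle of implications, and exchange a variable with its negation where necessary.

Let the clauses be $C_1,\dots,C_m$. For each $j$ there is a type $T_j$ with three strategic agents, and there is a further type $T_0$ with no strategic agents. By a {\em $T_j$-post} we mean a node that is occupied by a stubborn agent of type $T_j$. The topology consists of the following gadgets.
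\begin{itemize}
\item For each variable, there is a path that consists of a $T_0$-post, a {\em positive} node, a {\em negative} node, another positive node, and another $T_0$-post. The three inner nodes represent the corresponding occurrences of the variable. To a node that represents an occurrence in $C_j$, we attach a $T_j$-post as a leaf.
\item For each clause $C_j$, there are $3m+1$ {\em traps}. A trap is a path that consists of a $T_0$-post, a {\em center} and a $T_j$-post, together with a leaf attached to the center, called the {\em tip}.
\end{itemize}
We concatenate all these paths by adding edges between their end posts. This yields a caterpillar of maximum degree $3$, and does not affect the utility of any strategic agent.

Consider an equilibrium. There are only $3m$ strategic agents, so every clause $C_j$ has an unused trap, whose center offers $1/2$ to $T_j$. Thus, every strategic agent has utility at least $1/2$. In a trap of $C_j$, an agent at the center must then have type $T_j$, as otherwise her utility would be at most $1/3$, and an agent at the tip must have a friend at the center.

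The three strategic agents of type $T_j$ cannot all be in traps. Otherwise, one of them would be at the center of a trap with an empty tip, and another one would be at the center of a different trap. The latter agent has utility at most $2/3$, and would obtain $1$ at the empty tip. Hence, for each $j\ge1$, some strategic agent of type $T_j$ is in a variable gadget.

Set a variable to true if and only if one of its positive nodes is occupied. Suppose that the occupied node represents an occurrence in $C_j$. Its occupant is adjacent to a $T_0$-post and has utility at least $1/2$, so she has no other enemy neighbor. Thus, her type is $T_j$, and the negative node is either empty or of type $T_j$. It follows that every strategic agent in the gadget of a true variable belongs to a clause that contains this variable positively. In the gadget of a false variable, a strategic agent can only be at the negative node, where her only neighbor is a post; she therefore belongs to the clause that contains the variable negatively. Hence, every clause is satisfied.

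Conversely, suppose that the formula is satisfiable, and take a satisfying truth assignment with as few true variables as possible. Then each true variable is the only true literal of some clause. For each clause $C_j$, place an agent of type $T_j$ on the node of each of its true negative literals. If it has none, place one agent on the node of one of its true positive literals. The remaining agents of type $T_j$, of whom there are at most two, go to a single trap of $C_j$, whose center is filled first.

For a false variable, only the negative node is used, and its occupant has utility $1$. For a true variable, the negative node is empty and at least one positive node is used; the agents there have utility $1/2$. The agents in traps have utility at least $1/2$. Every empty positive node, negative node or center has at least two occupied neighbors, all of distinct types, so it offers at most $1/2$. It remains to consider an empty tip, which makes a positive offer to $T_j$ only if its center has type $T_j$. In this case, the other two strategic agents of type $T_j$ are at negative nodes and already have utility $1$, while the agent at the center would obtain $0$ by moving to the tip. Thus, the assignment is an equilibrium.
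\end{proof}

\section{Conclusions}\label{sec:conclusion}
We have shown that deciding the existence of equilibria in Schelling games is intractable on planar topologies with at most four neighbors per node, even for two types of fully strategic agents. On trees, the exponent of the running time cannot be made sublinear in the number of types unless ETH fails.

The most immediate open case is that of maximum degree three with a fixed number of types, or without stubborn agents. It would also be interesting to know whether the degree bound in Theorem~\ref{thm:single} can be made independent of $k$, and whether Theorem~\ref{thm:main} holds for subgraphs of the square grid, which cannot contain our cliques. Finally, the reduction of \citet{EGISV19} works when all strategic agents have the same type and the other agents are stubborn. Our results do not cover this setting, or games with swaps, on planar or bounded-degree topologies.

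\end{document}
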